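# Online Pricing with Patient Buyers and Adaptive Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller announces prices $\tau$ days ahead to $T$ buyers, each of whom pays the lowest price in her waiting window if she can afford it. Feldman et al. (2016) obtained $O(T^{2/3})$ regret on a finite price grid when the sequence of buyers is fixed in advance. We determine what remains of this guarantee when each arrival may depend on the prices that are at least $d$ days old.

For fixed $\tau,d\ge1$ and prices in $[0,1]$, the largest fraction of the best fixed-price revenue that can be guaranteed as $T\to\infty$ is exactly
$$1-r(1+r)^{-1-1/r},\qquad r=\tau/d.$$
We also find the exact fraction for every uniform finite grid when $d$ divides $\tau$. For high-probability guarantees, these fractions are optimal even if the population of buyers is fixed and only its order adapts. Finally, regret $\tilde O(\tau^{1/3}T^{2/3})$ is attainable once $d\ge\tau^{2/3}T^{1/3}$. For fixed $\tau$ and price sets containing $\frac12$, no polynomially shorter lag suffices.

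## 1 Introduction

Buyers who can wait take advantage of every markdown. Feldman, Koren, Livni, Mansour and Zohar [7] showed that a seller can nevertheless earn almost as much as the best fixed price, by holding each price for a long epoch. Their adversary is oblivious: it chooses all the buyers before any price is posted.

Posted prices are public, however, and last week's prices may affect who visits the store today. With impatient buyers this does no harm, since standard bandit algorithms have sublinear regret against adaptive adversaries [3, 5]. With patient buyers the seller faces a conflict. If she holds her price steady, the market can anticipate it. If she keeps it unpredictable, she must mark it down often, and buyers wait.

We quantify this conflict. Let $\tau$ be the maximal patience, and let the buyer of day $t$ depend on the prices up to day $t-d$. Lag $d=1$ gives the usual adaptive adversary, and $d\ge T$ gives the oblivious one. Our contributions are the following.

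(i) We give a seller who observes only daily revenue and, for fixed $\tau$ and $d$, asymptotically earns the fraction
$$\alpha_n=1-\Big(1-\frac1n\Big)\frac{r}{(1+r)^{1+1/r}},\qquad r=\frac\tau d,$$
of the best fixed-price revenue. Here $1/n$ is the spacing of the price grid, and $n=\infty$ stands for continuous prices. In essence, she draws a new offer every day and honors it for $d$ days.

(ii) We show that no seller can guarantee more, even with full feedback. This holds for all $\tau,d$ with continuous prices, and for every grid when $d$ divides $\tau$. In particular, the usual adaptive adversary is settled for all $n$ and $\tau$.

(iii) For lags that grow with $T$, we show that adaptivity adds a term of order $\tau T/(\tau+d)$ to the regret. The lower bound needs $\frac12$ to be an available price, and uses only a reordering of a fixed population.

With continuous prices and $d=1$, one day of patience thus lowers the attainable fraction from $1$ to $3/4$. A week of patience lowers it to about $0.35$, and for large $\tau$ it is asymptotic to $(\ln\tau)/\tau$.

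Section 2 gives the model and the theorems. Section 3 contains the algorithms, Section 4 the lower bounds, and Section 5 some open questions.

### 1.1 Related work

Kleinberg and Leighton [11] studied online posted prices for impatient buyers. The model with windows is due to Feldman et al. [7], who proved a regret bound of $O((\tau n\log n)^{1/3}T^{2/3})$. Koren, Livni and Mansour [12] improved it to $\tilde O(\tau^{1/3}T^{2/3})$ for continuous prices, assuming that each buyer's payment is revealed on arrival. Both papers treat oblivious adversaries. Mashiah, Attias and Mansour [14] study i.i.d. patient buyers. Bansal et al. [4] study competitive ratios against a different benchmark, the best price sequence.

It is known that an adaptive adversary can force linear regret when every switch is charged; see Altschuler and Talwar [1]. That suggests some loss in our setting, but does not determine how much revenue can be kept. Arora, Dekel and Tewari [2] point out that, against an adaptive adversary, the best action on the realized sequence need not be a meaningful counterfactual. Our fixed-population bounds avoid this objection, because the revenue of a fixed price does not depend on the order of arrival.

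For $\tau=1$ and continuous prices, our loss $1-\alpha_\infty$ equals $d^d/(d+1)^{d+1}$. This is the local lemma threshold for $d$-dependent sequences [13, 16], and Section 4.3 borrows the recursion of the local lemma. Sliding minima of independent variables are classical extremal examples among finitely dependent processes; see [10]. Our algorithms also use epochs, as in [2, 7], and implicit exploration [15].

## 2 Setup and Main Results

The price set $P$ is $\{0,\frac1n,\dots,1\}$ for an integer $n\ge2$, or $[0,1]$ for $n=\infty$, in which case $1/n=0$. Buyer $\mathbf b_t$ arrives on day $t\in\{1,\dots,T\}$ with value $v_t\in[0,1]$ and patience $\tau_t\in\{0,\dots,\tau\}$, where $\tau\ge1$. Write
$$f_t(p)=p\,\mathbf 1\{p\le v_t\},\qquad \underline p_{t,j}=\min\{p_t,\dots,p_{t+j}\}.$$
The buyer pays $f_t(\underline p_{t,\tau_t})$, on the earliest day of her window with that price. Let $R_t$ be the total paid on day $t$. The seller knows $T,\tau,d$, and chooses $p_{t+\tau}$ after seeing $R_1,\dots,R_{t-1}$. The prices $p_1,\dots,p_{\tau+1}$ are chosen with no feedback. We compare
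$$\mathrm{REV}=\sum_{t=1}^T f_t(\underline p_{t,\tau_t})\qquad\text{with}\qquad \mathrm{OPT}=\max_{p\in P}\sum_{t=1}^Tf_t(p).$$
Counting only payments made by day $T$, as in [7], changes REV by at most $\tau$.

A *lag-$d$ adversary*, for an integer $d\ge1$, knows the seller's algorithm. It chooses $\mathbf b_t$ as a function of $p_1,\dots,p_{t-d}$ and its own coins. It has a *fixed population* if it commits to the multiset of $T$ buyers before play and adapts only their order. The seller is not told the population.

Our lower bounds allow the seller *full feedback*: she sees $\mathbf b_1,\dots,\mathbf b_{t-1}$ before choosing $p_{t+\tau}$.

Throughout,
$$r=\frac\tau d,\qquad q=\max_{0\le s\le1}(s-s^{1+r})=\frac r{(1+r)^{1+1/r}},\qquad \alpha_n=1-\Big(1-\frac1n\Big)q.$$
The maximum is attained at $s_*=(1+r)^{-1/r}$.

### 2.1 Main Results

The first two theorems identify the optimal fraction.

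**Theorem 1.** *For all $\tau,d$ there is a constant $C$ such that the following holds for all $n\le\infty$ and $T\ge2$. Against any lag-$d$ adversary, with probability at least $1-1/T$, Algorithm 1 earns*
$$\mathrm{REV}\ge\alpha_n\mathrm{OPT}-CT^{3/4}\log^2T.$$

**Theorem 2.** *Fix $n,\tau,d$, and suppose that $n=\infty$ or that $d$ divides $\tau$. For every $a>\alpha_n$ there is $\varepsilon>0$ such that, for all large $T$ and every seller with full feedback:*

*(a) some lag-$d$ adversary forces $\mathbb E[\mathrm{REV}]\le a\,\mathbb E[\mathrm{OPT}]-\varepsilon T$;*

*(b) some lag-$d$ adversary with a fixed population forces $\mathrm{REV}\le a\,\mathrm{OPT}-\varepsilon T$ with probability at least $\varepsilon$.*

The next two theorems concern regret. Their constants are absolute, so $\tau$ and $d$ may grow with $T$.

**Theorem 3.** *For all $n\le\infty$, $\tau$, $d$ and $T\ge2$, some seller who observes only daily revenue achieves, against every lag-$d$ adversary,*
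$$\mathbb E[\mathrm{OPT}-\mathrm{REV}]=O\Big(\tau^{1/3}T^{2/3}\sqrt{\log T}+\frac{\tau T}{\tau+d}\Big).$$

**Theorem 4.** *Suppose that $\frac12\in P$ and $T\ge12d$. For every seller with full feedback, some lag-$d$ adversary with a fixed population forces*
$$\mathbb E[\mathrm{OPT}-\mathrm{REV}]\ge\frac{\tau T}{168(\tau+d)}-\frac{\sqrt T}4.$$

The first term in Theorem 3 matches, up to logarithms, the oblivious lower bound of order $\tau^{1/3}T^{2/3}$ in [7, Theorem 2]. That bound rests on bandits with switching costs, where the rate carries a logarithmic factor [6, 9]. None of our proofs uses it.

## 3 Algorithm

We first show how to imitate a given distribution over fixed prices while staying unpredictable $d$ days ahead. We then learn that distribution from daily revenue.

Two standard tools are needed. The first is discretization. For $k\ge2$, let $K_k$ be the set of positive grid prices if $n\le k$. Otherwise let it consist of $\lfloor in/k\rfloor/n$ for $i=1,\dots,k$, read as $i/k$ when $n=\infty$. Rounding a price down shows that the best price in $K_k$ earns at least $\mathrm{OPT}-2T/k$.

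The second is the exponential weights inequality [5]. If $w_e(c)\propto\exp(\eta\sum_{e'<e}y_{e'}(c))$ on a finite set $K$, and $\eta y_e(c)\le1$ for all $e,c$, then
$$\max_c\sum_ey_e(c)-\sum_e\langle w_e,y_e\rangle\le\frac{\ln|K|}\eta+\eta\sum_e\langle w_e,y_e^2\rangle.\tag{1}$$

### 3.1 Offers that last $d$ days

Let $(\xi_t)_{t\in\mathbb Z}$ be independent and uniform on $[0,1]$, and put
$$S_t=\max\{\xi_{t-d+1},\dots,\xi_t\}^d.$$
The seller will post $\phi(S_t)$ for a nonincreasing function $\phi$. A buyer with patience $j$ then faces the price $\phi(\max\{S_t,\dots,S_{t+j}\})$. This maximum has distribution function $s^{1+j/d}$ and is independent of $(\xi_u)_{u\le t-d}$. The next lemma finds one $\phi$ that works for all values and patience levels.

**Lemma 5.** *Let $w$ be a distribution on a finite set $K$ of positive prices in $[\theta,1]$, where $\theta\ge0$, and let $a=1-(1-\theta)q$. There is a nonincreasing $\phi_w:[0,1]\to K$ such that, for all $v\in[0,1]$ and $\rho\in[0,r]$,*
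$$\int_0^1\phi_w(u)\,\mathbf 1\{\phi_w(u)\le v\}\,\mathrm d(u^{1+\rho})\ \ge\ a\sum_{c\le v}c\,w(c).$$

*Proof.* For a nonincreasing positive step function $\phi$, write
$$G_\rho(s)=\int_s^1\phi(u)\,\mathrm d(u^{1+\rho}),\qquad G=\min\{G_0,G_r\}.$$
Fix $s<1$ and let $\bar c=\phi(s+)$. For $0\le y<\bar c$, the set $\{u\in(s,1]:\phi(u)>y\}$ is an interval from $s$ to some $u_y$. Hence, for continuously differentiable $g$,
$$\int_s^1\phi\,\mathrm dg=\int_0^{\bar c}\big(g(u_y)-g(s)\big)\,\mathrm dy.\tag{2}$$

*Only the extreme patience levels matter.* Let $0<\rho<r$, and choose $\lambda\in[0,1]$ with $s^\rho=\lambda+(1-\lambda)s^r$. The function $z^{\rho/r}-\lambda-(1-\lambda)z$ is concave and vanishes at $z=s^r$ and $z=1$. Therefore
$$g(u)=u^{1+\rho}-\lambda u-(1-\lambda)u^{1+r}$$
is nonnegative on $[s,1]$ and vanishes at $s$. By (2),
$$G_\rho(s)\ge\lambda G_0(s)+(1-\lambda)G_r(s)\ge G(s).\tag{3}$$

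*Construction.* List $K$ as $c_1<\dots<c_m$, and define $\phi$ from right to left, starting at $s_0=1$. Put $\phi=c_i$ on $(s_i,s_{i-1}]$, where $s_i$ is the point at which $G$ reaches the target $a\sum_{l\le i}c_lw(c_l)$. If $G$ never reaches it, put $s_i=0$. Finally put $\phi=c_m$ on $[0,s_m]$. If every target is reached, (3) proves the lemma.

Suppose that some target is missed. Sum $(G(s_i)-G(s_{i-1}))/c_i$ up to the first missed index. This gives
$$J:=\int_0^1\frac{|G'(u)|}{\phi(u)}\,\mathrm du<a.$$
We show that in fact $J\ge a$.

Let $h(u)=u-u^{1+r}$. The difference
$$G_r(s)-G_0(s)=-\int_s^1\phi\,\mathrm dh$$
is nonnegative on $[s_*,1]$ and increasing on $[0,s_*]$. If it is nonnegative everywhere, then $G=G_0$ and $J=1$. Otherwise it vanishes at some $\sigma\in(0,s_*]$, with $G=G_r$ to the left of $\sigma$ and $G=G_0$ to the right. Then
$$J=\sigma^{1+r}+1-\sigma=1-h(\sigma).$$
Apply (2) to $h$ at $s=\sigma$. For $y<\theta$ we have $u_y=1$ and $h(u_y)=0$, and always $h(u_y)\le q$. Thus
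$$\bar c\,h(\sigma)=\int_0^{\bar c}h(u_y)\,\mathrm dy\le(\bar c-\theta)q.$$
Since $\bar c\le1$, we get $h(\sigma)\le(1-\theta)q$, so $J\ge a$. $\square$

### 3.2 Learning from daily revenue

Holding a trial price for several days no longer gives a reliable estimate, because the adversary may see the trial begin. Only its first day is safe, and sales on that day mix the new buyer with earlier buyers who waited. We use a trial that assigns each interested buyer to exactly one day.

---

**Algorithm 1: Pricing against a lag-$d$ adversary**

Let $K=K_{\lceil T^{1/4}\rceil}$, $\gamma=T^{-1/4}$, $\eta=T^{-3/4}$ and $\pi=\gamma(1-\gamma)^\tau/|K|$. Divide days $1,\dots,T$ into epochs of $\lceil\sqrt T\rceil$ days. For the prices of epoch $e$, use the weights $w_e(c)\propto\exp(\eta\sum_{e'<e}\hat F_{e'}(c))$.

For each day $t$ of epoch $e$:

1. If no trial began on days $t-\tau,\dots,t-1$, let $\bar p_t=\phi_{w_e}(S_t)$, using Lemma 5 with $\theta=1/n$. Otherwise let $s$ be the latest such day, and let $\bar p_t=1$ if $\bar p_s\le p_s$ and $\bar p_t=0$ if not.
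2. With probability $\gamma$, independently of everything else, begin a trial by drawing $p_t$ uniformly from $K$. Otherwise set $p_t=\bar p_t$.

Let $V_t(c)$ be the event that a trial at price $c$ begins on day $t$ and none begins in the next $\tau$ days. Let $I_e$ be epoch $e$ without its last $\tau$ days, and set
$$\hat F_e(c)=\frac1\pi\sum_{t\in I_e}R_t\,\mathbf 1\{V_t(c)\}.$$
After day $T$, post price $1$.

---

Omitting the last $\tau$ days makes $\hat F_e$ available when the first price of the next epoch must be announced.

*Proof of Theorem 1.* Constants may depend on $\tau$ and $d$, and we may assume that $T$ is large. The probability estimates below hold simultaneously with probability at least $1-1/T$, by a union bound. By the Chernoff bound, there are $O(T^{3/4})$ trials.

*What a trial measures.* Fix $c\in K$. Call buyer $i$ *pending* on day $t$ if $v_i\ge c$, $i\le t\le i+\tau_i$, and $p_i,\dots,p_{t-1}$ all exceed $c$. Define
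$$X_t(c)=\begin{cases}\text{the number of pending buyers}&\text{if }\bar p_t\le c,\\ \text{the number of pending buyers whose window ends on day }t&\text{if }\bar p_t>c.\end{cases}$$
Then $X_t(c)\le\tau+1$. On the event $V_t(c)$, the next $\tau$ prices are all $1$ in the first case and all $0$ in the second. In both cases $R_t=cX_t(c)$.

If $\bar p_t$ is replaced by $p_t$ in this definition, it counts the buyers whose last pending day is $t$. Every buyer with value at least $c$ has exactly one such day, within $\tau$ days of her arrival. Moreover, $\bar p_t=p_t$ unless a trial begins on day $t$. So, writing $F_e(c)$ for the sum of $f_t(c)$ over epoch $e$,
$$\sum_e\max_c\Big|F_e(c)-\sum_{t\in I_e}cX_t(c)\Big|=O(\#\text{epochs}+\#\text{trials})=O(T^{3/4}).\tag{4}$$

*The weights have small regret.* Both $X_t(c)$ and the current weights are determined by the adversary's coins, the variables $(\xi_u)_{u\le t}$, and the trial coins of days before $t$. The event $V_t(c)$ depends only on the trial coins of days $t,\dots,t+\tau$, and has probability $\pi$. Therefore the variables
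$$cX_t(c)\big(\mathbf 1\{V_t(c)\}/\pi-1\big)$$
are martingale differences along each residue class of $t$ modulo $\tau+1$. So are their averages over $c$ under the current weights.

Their absolute values and conditional variances are $O(1/\pi)=O(\sqrt T)$. Freedman's inequality [8] says that a sum of at most $T$ martingale differences, with absolute values at most $b$ and conditional variances at most $V$, is $O(\sqrt{TV\log(1/\delta)}+b\log(1/\delta))$ with probability $1-\delta$. Together with (4), it gives
$$\max_c\Big|\sum_e(\hat F_e-F_e)(c)\Big|+\Big|\sum_e\langle w_e,\hat F_e-F_e\rangle\Big|=O(T^{3/4}\log T).$$

By the Chernoff bound, each price is tried $O(\gamma\sqrt T/|K|+\log T)$ times in each epoch. Hence $\hat F_e(c)=O(\sqrt T\log T)$, which is at most $1/\eta$. Applying (1) and adding the discretization error,
$$\sum_e\langle w_e,F_e\rangle\ge\mathrm{OPT}-O(T^{3/4}\log^2T).\tag{5}$$

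*Revenue.* For $t$ in epoch $e$, let
$$Y_t=f_t\big(\phi_{w_e}(\max\{S_t,\dots,S_{t+\tau_t}\})\big).$$
This is buyer $t$'s payment, unless a trial begins within $\tau$ days of $t$ or $t$ is among the last $\tau$ days of its epoch. Thus $\mathrm{REV}\ge\sum_tY_t-O(T^{3/4})$.

Let $\mathcal H_s$ be generated by the adversary's coins and all of the seller's coins for days up to $s$. If $t$ is not among the first $d$ days of its epoch, then $\mathbf b_t$ and $w_e$ are $\mathcal H_{t-d}$-measurable. Lemma 5 with $\rho=\tau_t/d$ gives
$$\mathbb E[Y_t\mid\mathcal H_{t-d}]\ge\alpha_n\langle w_e,f_t\rangle.$$
Since $Y_t$ is $\mathcal H_{t+\tau}$-measurable, Azuma's inequality applies along each residue class modulo $\tau+d$. It yields
$$\sum_tY_t\ge\alpha_n\sum_e\langle w_e,F_e\rangle-O(\sqrt{T\log T}),$$
and (5) completes the proof. $\square$

### 3.3 Long lags

When $d$ is large, the seller can sweep upward through all prices before the adversary sees where the sweep began.

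*Proof of Theorem 3.* Let
$$k=\lceil T^{1/3}\rceil,\qquad B=\min\{d,\lceil\tau^{2/3}T^{1/3}\rceil\},\qquad \eta=\sqrt{\frac{\ln k}{(B+k)T}},$$
and $K=K_k$. We may assume that $B\ge2\tau+2$ and $4B\ln k\le T$, since otherwise the claimed bound is $\Omega(T)$. Then $\eta B\le\frac12$.

Divide time into blocks of $B$ days. In a block with weights $w$, cut $[0,B)$ into consecutive labelled intervals:

- first $[0,1)$, labelled $0$;
- then, for $c\in K$ in increasing order, an interval $J_c$ of length $(B-\tau-1)w(c)$, labelled $c$;
- last $[B-\tau,B)$, labelled $1$.

Draw $U$ uniformly from $[0,B)$. On day $t$ of the block, post the label of the position $(U+t)\bmod B$. Write $\pi(c)=|J_c|/B$, so that $\pi(c)\ge w(c)/2$.

Call days $2,\dots,B-\tau$ of the block *counted*. Suppose that a counted day $t$ has its position in $J_c$. The preceding price is at most $c$, and the next $\tau$ prices are at least $c$. So $R_t=f_t(c)$, and this is buyer $t$'s payment. Define
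$$\ell(c)=\sum_{t\text{ counted}}(1-f_t(c)),\qquad \hat\ell(c)=\frac1{\pi(c)+2\eta}\sum_{\substack{t\text{ counted}\\ \text{position in }J_c}}(1-R_t).$$
The estimate is available in time for the next block. Update $w$ as in (1), with $y=-\hat\ell$.

Condition on the earlier blocks and the adversary's coins. Since $B\le d$, this fixes the buyers of the block. At most $\pi(c)B+1$ days have their position in $J_c$. Hence
$$\mathbb E\hat\ell(c)=\frac{\pi(c)\,\ell(c)}{\pi(c)+2\eta},\qquad \hat\ell(c)\le B+\frac1{\pi(c)+2\eta}\le\frac1\eta.$$
Using $\ell(c)\le B$, and $e^x\le1+x+x^2$ for $x\le1$, we obtain
$$\mathbb E\langle w,\hat\ell\rangle\ge\langle w,\ell\rangle-4\eta kB,\qquad \mathbb E\langle w,\hat\ell^2\rangle\le B(B+2k),\qquad \mathbb E\,e^{\eta(\hat\ell(c)-\ell(c))}\le e^{\eta^2B^2}.$$
Iterate the last inequality over blocks, sum over $c$, and apply Jensen's inequality. This gives
$$\mathbb E\max_c\sum_{\text{blocks}}(\hat\ell(c)-\ell(c))\le\frac{\ln k}\eta+\eta BT.$$
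By (1), therefore,
$$\mathbb E\Big[\sum_{\text{blocks}}\langle w,\ell\rangle-\min_c\sum_{\text{blocks}}\ell(c)\Big]=O\big(\sqrt{(B+k)T\ln k}\big).$$
The uncounted days and the two extra intervals cost $O(\tau)$ per block in expectation. An incomplete last block costs at most $B$, and discretization costs $2T/k$. Substituting $B$ and $k$ proves the theorem. $\square$

## 4 Lower Bound

To see the idea, take $\tau=d=1$ and two widely separated prices. A seller who always has conditional probability at least $y$ of posting the low price shows a patient buyer two high prices with probability at most $(1-y)^2$. At $y=\frac12$, her shares $y$ and $(1-y)^2$ of the two markets add up to only $\frac34$. This argument extends whenever $d$ divides $\tau$. For other lags we use many price levels and a slowly rising threshold.

In proving Theorem 2 we may assume that $\alpha_n<a\le1$. Let $\mathcal F_t=\sigma(p_1,\dots,p_t)$, which is trivial for $t\le0$.

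### 4.1 Reduction to counting exposed days

Fix a finitely supported distribution $w$ on $P$, a finite set $\mathcal B$ of buyer types with positive values, and $\delta>0$. Call day $t$ *exposed* if some type $(v,j)\in\mathcal B$ satisfies
$$\mathbb E\big[\underline p_{t,j}\mathbf 1\{\underline p_{t,j}\le v\}\mid\mathcal F_{t-d}\big]\le a\sum_{c\le v}c\,w(c)-\delta.\tag{6}$$
On an exposed day, the adversary sends the first such type. On other days it sends a buyer of value zero.

This defines a lag-$d$ adversary by induction on $t$, because the law of $p_1,\dots,p_{t+\tau}$ depends only on the rules for $\mathbf b_1,\dots,\mathbf b_{t-1}$. Let $e_t$ be the probability that day $t$ is exposed. Since $\mathrm{OPT}\ge\sum_t\langle w,f_t\rangle$,
$$\mathbb E[a\,\mathrm{OPT}-\mathrm{REV}]\ge\delta\sum_te_t.\tag{7}$$
Theorem 2(a) now follows from the next lemma.

**Lemma 6.** *Under the hypotheses of Theorem 2, there are $w,\mathcal B,\delta$, an integer $L$ and $\varepsilon_0>0$, independent of $T$ and of the seller, such that $\sum_te_t\ge\varepsilon_0$ over any $L$ consecutive days in $\{1,\dots,T\}$.*

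### 4.2 Proof of Lemma 6 for finite grids

Here $r$ is an integer. Let $\theta=1/n$ and $\mathcal B=\{(\theta,0),(1,\tau)\}$. Put weight $(1-s_*)/a$ on the price $\theta$ and the rest on $1$. This is possible because $a>1-q\ge1-s_*$.

Type $(\theta,0)$ pays at most $\theta\,\mathbf 1\{p_t\le\theta\}$. Type $(1,\tau)$ pays at most $\theta+(1-\theta)\mathbf 1\{\underline p_{t,\tau}>\theta\}$. We also have the identity
$$\alpha_n-(1-\theta)(1-s_*)=\theta+(1-\theta)s_*^{1+r}.$$
So if $\delta<a-\alpha_n$, then on a day that is not exposed,
$$\Pr(p_t>\theta\mid\mathcal F_{t-d})\le\bar s:=s_*+\delta/\theta,$$
$$\Pr(\underline p_{t,\tau}>\theta\mid\mathcal F_{t-d})\ge\bar z:=s_*^{1+r}+a-\alpha_n-\delta.$$
Choose $\delta$ small enough that $\bar s\le1$ and $\bar z>\bar s^{1+r}$. Note that $\bar z\le s_*^{1+r}+q\le1$.

The event $\underline p_{t,\tau}>\theta$ requires a price above $\theta$ on each of the days $t,t+d,\dots,t+rd$. Conditioning successively,
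$$\bar z-e_t\le\Pr(\underline p_{t,\tau}>\theta)\le\bar s^{1+r}+\sum_{i=0}^re_{t+id}.$$
The lemma holds with $L=\tau+1$ and $\varepsilon_0=(\bar z-\bar s^{1+r})/2$. $\square$

### 4.3 Proof of Lemma 6 for continuous prices

Now $\tau$ and $d$ are arbitrary, and $1-a<q$. Choose an integer $m$ large enough that
$$\mu:=\frac am-\frac2{m^2}>0,\qquad \bar q:=1-(m-1)\mu<q.$$
Let $c_i=m^{-2(m-i)}$ for $i=1,\dots,m$, and let $w$ be uniform on these prices. Let $\mathcal B$ consist of all types $(c_i,0)$ and $(c_i,\tau)$, and put $\delta=c_1/m^2$. Define $\operatorname{lev}(p)$ as the least $i$ with $p\le c_i$.

Type $(c_i,j)$ pays at most $c_i(\mathbf 1\{\operatorname{lev}(\underline p_{t,j})=i\}+m^{-2})$, and the sum in (6) is at least $c_i/m$. So on a day that is not exposed,
$$\Pr\big(\operatorname{lev}(\underline p_{t,j})=i\mid\mathcal F_{t-d}\big)\ge\mu\qquad\text{for all }i\text{ and }j\in\{0,\tau\}.\tag{8}$$

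Take any stretch of $L=m\tau$ consecutive days. Shift the time index so that they are numbered $1-\tau,\dots,(m-1)\tau$. Let $h_t=\lceil t/\tau\rceil$, which runs from $0$ to $m-1$ along the stretch. Define
$$D_t=\{\operatorname{lev}(p_s)>h_s\text{ for all }1\le s\le t\},\qquad Q_t=\Pr(D_t).$$
Then $Q_t=1$ for $t\le0$. For $t>(m-1)\tau$ the threshold has reached $m$, so $D_t$ is empty and $Q_t=0$.

For $t$ in the stretch, let
$$A_t=\{\operatorname{lev}(p_t)>h_t\ \text{ and }\ \operatorname{lev}(\underline p_{t,\tau})\le h_t+1\}.$$
Since $h_{t+\tau}=h_t+1$, we have $D_t\setminus D_{t+\tau}\subseteq D_{t-d}\cap A_t$.

The complement of $A_t$ contains $m-1$ disjoint events: $\operatorname{lev}(p_t)=i$ for $i\le h_t$, and $\operatorname{lev}(\underline p_{t,\tau})=i$ for $i\ge h_t+2$. By (8), $\Pr(A_t\mid\mathcal F_{t-d})\le\bar q$ unless day $t$ is exposed. As $D_{t-d}\in\mathcal F_{t-d}$,
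$$Q_t-Q_{t+\tau}\le\bar q\,Q_{t-d}+e_t.\tag{9}$$
For integers $t$ outside the stretch the left side is zero, so (9) holds there without the term $e_t$.

Let $\lambda=s_*^{-1/d}>1$ and $Z=\sum_{t\in\mathbb Z}\lambda^tQ_t$. Then $1\le Z<\infty$. Multiplying (9) by $\lambda^t$ and summing over all integers gives
$$Z\Big(1-s_*^r-\frac{\bar q}{s_*}\Big)\le\lambda^{m\tau}\sum_{t\text{ in the stretch}}e_t.$$
The expression in parentheses equals $(q-\bar q)/s_*>0$. The lemma holds with $\varepsilon_0=(q-\bar q)\lambda^{-m\tau}$. $\square$

### 4.4 From adaptive buyers to a fixed population

*Proof of Theorem 2(b).* Run the adversary of Section 4.1 for $T'=\lfloor T/2\rfloor$ days. Let $W\le T$ be the value of $a\,\mathrm{OPT}-\mathrm{REV}$ computed on these buyers alone. By Lemma 6 and the argument for (7), $\mathbb EW\ge2\varepsilon_1T$ for some constant $\varepsilon_1\in(0,\frac12]$. Hence $\Pr(W\ge\varepsilon_1T)\ge\varepsilon_1$.

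Count the buyers sent of each type in $\mathcal B$, and round each count up to a multiple of $\lfloor\varepsilon_1T/(2|\mathcal B|)\rfloor$. The number of possible rounded vectors is bounded independently of $T$. So for some vector $N$, the event that $W\ge\varepsilon_1T$ and the rounded counts equal $N$ has probability at least a constant $\varepsilon_2>0$.

Commit to the population $N$, padded to size $T$ with buyers of value zero. Imitate the original adversary until day $T'$, or until it requests an exhausted type. Then send the remaining buyers in any order.

Couple the two games by using the same coins for the seller. On the event above, rounding added at most $\varepsilon_1T/2\le T-T'$ buyers of positive value. The population therefore contains every buyer requested in the first $T'$ days, including those of value zero, and the games agree on those buyers. The remaining buyers pay at most $\varepsilon_1T/2$ and cannot decrease OPT. Thus $a\,\mathrm{OPT}-\mathrm{REV}\ge\varepsilon_1T/2$ with probability at least $\varepsilon_2$. $\square$

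### 4.5 Expected regret for a fixed population

*Proof of Theorem 4.* Call the type $(1,\tau)$ *high* and the type $(\frac12,0)$ *low*. Let $M=\lfloor T/3\rfloor$. A fair coin selects either $2M$ high and $M$ low buyers, or $M$ high and $2M$ low buyers. Any other buyers have value zero and arrive last.

The average revenue of the fixed prices $\frac12$ and $1$ is $\frac34$ per high buyer and $\frac14$ per low buyer. Call this amount minus the buyer's payment her *shortfall*. For either population,
$$\mathrm{OPT}-\mathrm{REV}=M/4+\text{total shortfall}.$$
On day $t$, the shortfall of a low buyer is at least $\frac12(\mathbf 1\{p_t>\frac12\}-\frac12)$. That of a high buyer is at least $\frac12(\frac12-\mathbf 1\{\underline p_{t,\tau}>\frac12\})$. The adversary proceeds in three phases.

*Phase 1.* On each day $t\le M$, let
$$x_t=\Pr(p_t>\tfrac12\mid\mathcal F_{t-d}),\qquad z_t=\Pr(\underline p_{t,\tau}>\tfrac12\mid\mathcal F_{t-d}).$$
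Send a low buyer if $x_t-\frac12\ge\frac12-z_t$, and a high buyer otherwise. This phase does not depend on the selected population. The expected shortfall on day $t$ is at least $g_t/2$, where
$$g_t=\mathbb E\max\{x_t-\tfrac12,\ \tfrac12-z_t\}.$$

*Phase 2.* Choose types by fair coins until one type is exhausted. The coin of day $t$ is independent of $p_t,\dots,p_{t+\tau}$, so the expected shortfall is nonnegative.

*Phase 3.* Send the remaining buyers, each with shortfall at least $-\frac14$. Let $\Delta_1$ and $\Delta_2$ be the number of high buyers minus the number of low buyers sent in the first two phases. The number of positive-value buyers left is $|\pm M-\Delta_1-\Delta_2|$. The sign is independent of $\Delta_1$ and $|\Delta_1|\le M$, so $\mathbb E|\pm M-\Delta_1|=M$. Also $\mathbb E|\Delta_2|\le\sqrt T$, since $\Delta_2$ is a simple random walk stopped within $T$ steps.

Adding the three phases,
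$$\mathbb E[\mathrm{OPT}-\mathrm{REV}]\ge\frac12\sum_{t\le M}g_t-\frac{\sqrt T}4.\tag{10}$$

It remains to bound the sum. Since $z_t\le x_t$, we have $\mathbb E|x_t-\frac12|\le g_t$ and $\mathbb E[x_t-z_t]\le2g_t$. For $t\le M-d$,
$$\Pr(p_t>\tfrac12\ge p_{t+d})=\mathbb E\big[\mathbf 1\{p_t>\tfrac12\}(1-x_{t+d})\big]\ge\tfrac14-\tfrac12g_t-g_{t+d}.$$
Let $k=\lceil d/\tau\rceil$. On this event, consider the first day after $t$ with price at most $\frac12$. It shows that $p_u>\frac12\ge\underline p_{u,\tau}$ for some $u=t+i\tau$ with $0\le i<k$. So the same probability is at most $2\sum_{i<k}g_{t+i\tau}$.

Summing over $t\le M-d$ gives
$$\Big(2k+\frac32\Big)\sum_{t\le M}g_t\ge\frac{M-d}4\ge\frac T{24}.$$
Since $2k+\frac32\le\frac72\cdot\frac{\tau+d}\tau$, inequality (10) gives the stated bound on average over the two populations. It therefore holds for one of them. $\square$

## 5 Discussion

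The guarantee of [7] depends on the market reacting slowly to prices. For fixed patience, Theorems 3 and 4 place the necessary reaction time at about $T^{1/3}$ days, which is the epoch length used in [7]. For a constant reaction time and continuous prices, the seller loses a constant fraction of the benchmark. That fraction depends only on the ratio of patience to reaction time, and is asymptotic to $\tau/(ed)$ when the ratio is small. More feedback does not reduce it: Theorem 1 uses daily revenue alone, while Theorem 2 allows the seller to see every past buyer.

Three questions are not settled here. On a finite grid with $d$ not dividing $\tau$, we prove that $\alpha_n$ is attainable but not that it is optimal. For a fixed population, we determine the optimal fraction only for high-probability guarantees; in expectation we prove linear regret without the exact constant. Finally, we have not optimized the additive term in Theorem 1.
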